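# Local Coding Without the Manifold Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Local coordinate coding learns a smooth function in two phases: a coding is built from unlabeled data, and a linear function of the code is fitted to the labels. This paper compares that scheme with the best nonlinear learner on an *arbitrary* input distribution, with constants free of the ambient dimension. We first prove a converse to the manifold assumption. If any learner attains the $m$-dimensional regression rate over a polynomial range of sample sizes, then an unsupervised map that preserves smoothness makes the data $m$-dimensional. Its anchors are probability distributions, and its coordinates are optimal transport displacements. For functions with Lipschitz gradient, it follows that local coding attains, up to logarithms, every rate $n^{-a}$ with $a\le 2/3$ that any learner attains. The threshold $2/3$ is sharp. Above it, the best exponent that linear learning can guarantee is exactly $\max\{(2-a)/(4-3a),\,2-1/a\}$. This gap requires the distribution to vary with $n$: for each fixed distribution on a Hilbert ball, coding attains the minimax exponent.

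## 1 Introduction

Suppose that a smooth function on $\mathbb R^d$ is to be estimated from $n$ noisy values, that $d$ may be far larger than $n$, and that unlabeled data are plentiful. Yu and Zhang [1] proposed to spend the unlabeled data on a local coding and the labels on a linear fit. They proved that this avoids the curse of dimensionality when the data lie on a manifold. They also suggested that the idea reaches beyond manifolds, provided the complexity of the coding can be measured in another way.

Two questions lie behind that suggestion. Is low dimensional structure the only thing that can make smooth functions learnable? And is anything lost by fixing the representation before seeing the labels and then learning linearly? When $d$ is large compared with $n$, covering numbers cannot answer either question. High dimensional noise can make them exponential in $d$ while smooth functions remain easy to learn (Section 6).

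This paper answers both questions for regression with squared loss. We assume only that *some* learner, which may be designed for the given distribution, attains a given rate. From this we extract a low dimensional geometry whose points are conditional distributions of the data. Local coding in that geometry matches the unknown learner up to a sharp threshold. For functions with Lipschitz gradient, we also determine the exact loss beyond the threshold.

## 2 Lifted Local Coding

Let $B$ be the closed unit ball of a separable Hilbert space $H$, for instance $\mathbb R^d$. The input $x$ has an arbitrary Borel distribution $\mu$ on $B$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\mu_E$ for $\mu$ conditioned on $E$, and $W$ for the quadratic Wasserstein distance. Cells of mass zero are ignored.

Fix $p\in(0,1]$, $m>0$ and $A\ge1$, and put
$$s=1+p,\qquad a=\frac{2s}{2s+m}.$$
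Thus $n^{-a}$ is the classical rate for smoothness $s$ in dimension $m$. Constants $c,C>0$ depend only on $p,m,A$, and never on $H$ or $\mu$. We assume $n\ge3$ and write $X\lesssim Y$ for $X\le C(\log n)^C\,Y$.

**Definition 2.1 (Smoothness).** The class $\mathcal F=\mathcal F(H)$ consists of the differentiable functions such that, for $x,x'\in B$,
$$|f(x)|\le1,\qquad \|\nabla f(x)\|\le1,\qquad \|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|^p .$$

On $B$, these functions are $1$-Lipschitz and have first order Taylor remainder at most $\|x-x'\|^s$. These are the two conditions used in [1].

**Definition 2.2 (Coding).** A coding of length $K$ is a bounded measurable map $\gamma:B\to\mathbb R^K$. Its linearization error is
$$Q(\gamma)=\sup_{f\in\mathcal F}\ \inf_{w\in\mathbb R^K}\|f-w^\top\gamma\|_2^2 .$$

Our measure of complexity counts separated pieces of the distribution. The pieces may have any diameter.

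**Definition 2.3 (Separation Measure).** For an integer $k\ge1$, let
$$S_k=\sup\sum_j\min\{r^{2s}\mu(E_j),\,1/k\}.$$
The supremum is over $0<r\le1$ and finite families of Borel sets $E_j\subset B$ that are *$r$-separated*, meaning at mutual distance at least $r$.

Call a set $E$ *$(\rho,\kappa)$-concentrated* if any two Borel subsets of $E$ of $\mu$-mass at least $\kappa$ are at distance less than $\rho$. Small balls are concentrated, and so are high dimensional spheres. Every distribution splits into a few separated families of such sets.

**Lemma 2.1 (Decomposition).** Let $0<r\le1$ and let $\ell\ge2$ be an integer. There is a finite partition $\mathcal P$ of $B$ into $(3\ell^2r,2^{-\ell})$-concentrated cells that is a union of at most $\ell+2$ families, each $r$-separated. In particular, for all $k$,
$$\sum_{E\in\mathcal P}\min\{r^{2s}\mu(E),1/k\}\le(\ell+2)S_k .$$

**Lemma 2.2 (Concentrated Cells).** Let $E$ be $(\rho,\kappa)$-concentrated.

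(a) If $f$ is $1$-Lipschitz and $|f|\le1$, there is $t\in[-1,1]$ such that $|f-t|<\rho$ on $E$, outside a set of mass at most $2\kappa$.

(b) If $E'\subset E$ has positive mass, then $W(\mu_{E'},\mu_E)\le\rho+2\sqrt{\kappa/\mu(E')}$.

Part (a) lets us replace a data point by the conditional distribution of its cell. Part (b) shows that these distributions are close whenever their cells overlap appreciably. Together they yield the main structural result.

**Definition 2.4 (Average Covering Number).** For a random vector $z$ in a unit ball, $\mathcal N(\epsilon,z)$ is the least size of a subset $\mathcal C$ of that ball with $\|\operatorname{dist}(z,\mathcal C)\|_{2s}\le\epsilon$.

**Theorem 2.1 (Lifting).** Suppose that $S_k\le Ak^{-a}$ for all $k\le n^3$. Then there are a measurable map $\Xi$ from $B$ to the unit ball of a Hilbert space $\mathbb H$, and a number $1\le\Lambda\lesssim1$, with the following properties.

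(a) For every $f\in\mathcal F(H)$ there is $F\in C\mathcal F(\mathbb H)$ with $\|f-F\circ\Xi\|_2^2\lesssim n^{-a}$.

(b) $\mathcal N(\Lambda\epsilon,\Xi(x))\le\Lambda\epsilon^{-m}$ whenever $n^{-1/(2s+m)}\le\epsilon\le1$.

If the hypothesis holds for all $k$, then $\Xi$ may be taken to be the identity.

The lifted data need not have tangent spaces, so we code them on several scales. Given finite anchor sets $\mathcal C_0,\dots,\mathcal C_L$ in a metric space, define the *anchor chain* of $z$ as follows. Put $v_{L+1}=z$, and let $v_l$ be the point of $\mathcal C_l$ nearest to $v_{l+1}$, with ties broken by a fixed order. We call $v_l$ the parent of $v_{l+1}$.

**Theorem 2.2 (Local Coding).** Let $\Lambda\ge1$, and suppose that $\mathcal N(\Lambda4^{-l},z)\le\Lambda4^{ml}$ for $0\le l\le L$. Then the distribution of $z$ has a coding of length at most $(L+2)\Lambda4^{mL}$ with
$$Q(\gamma)\le C(L+1)^2\Lambda^{2s}\,4^{-L\min\{2s,\,2+m\}} .$$
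Each coordinate has the form $1\{v_L=v\}$ or $1\{v_l=v\}\langle e,z-v_L\rangle$, for an anchor $v$ and a unit vector $e$.

We call the composition of the two constructions *lifted local coding*.

## 3 Learning Theory

We observe $y_i=f(x_i)+\zeta_i$ for $i\le n$, with independent $x_i\sim\mu$ and $\zeta_i\sim N(0,1)$. The minimax risk for the distribution $\mu$ is
$$R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_2^2 .$$
All learners may use $\mu$. Let $R_n^{\rm lin}$ be the same infimum over learners $\hat f=\sum_i y_i\,g_i(\cdot\,;x_1,\dots,x_n)$ that are linear in the labels. These include ridge regression on any unsupervised features, kernel smoothing, and local polynomial regression.

Given a coding of length $K$, let $e_1,e_2,\dots$ be an orthonormal basis in $L^2(\mu)$ for the span of its coordinates, and set
$$\hat f=\sum_j\Big(\frac1n\sum_i y_ie_j(x_i)\Big)e_j .\tag{1}$$
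This is least squares with the Gram matrix taken from the unlabeled distribution. Each coefficient is unbiased with variance at most $2/n$. Hence
$$R_n\le R_n^{\rm lin}\le R_n^{\rm code}:=\inf_\gamma\,[\,Q(\gamma)+2K/n\,].$$

**Lemma 3.1 (Separation).** $R_k\ge cS_k$ for all $k$.

Say that $\mu$ is *$m$-learnable up to $N$* if $R_k\le Ak^{-a}$ for all $k\le N$. By Lemma 3.1 and Theorem 2.1, every distribution that is $m$-learnable up to $n^3$ becomes $m$-dimensional after lifting. This is the converse to the manifold assumption.

For $m<2p$ and $0<q\le1$, define
$$b_q=\max\Big\{\frac{2+m}{2+2m},\ \frac{2s-qm}{2s+(1-q)m}\Big\}.$$
Note that $b_q<a$.

**Theorem 3.1 (Optimality of Coding).**

(a) If $m\ge2p$ and $\mu$ is $m$-learnable up to $n^3$, then $R_n^{\rm code}\lesssim n^{-a}$, and lifted local coding attains this bound. It is enough to assume $S_k\le Ak^{-a}$ for $k\le n^3$.

(b) If $m<2p$ and $\mu$ is $m$-learnable up to $n^6$, then $R_n^{\rm code}\lesssim n^{-b_1}$.

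Thus for $m\ge2p$, a bound on the separation measure is both necessary and sufficient for the rate $n^{-a}$, up to logarithms and a polynomial change in the range of sample sizes. For $m<2p$, linear learning can fail to be optimal.

**Theorem 3.2 (Sharpness).** Let $m<2p$, and let $A$ be sufficiently large in terms of $p$ and $m$. For every $n$ and every finite $N$, some distribution on the unit ball of some $\mathbb R^d$ is $m$-learnable up to $N$ and satisfies
$$R_n^{\rm lin}\ge c\,n^{-b_p}/\log n .$$

The threshold $m=2p$ is therefore sharp for every $p$. The exponents $b_1$ and $b_p$ agree if $p=1$ or $m\ge2p/s$. For $p=1$, the complete answer is as follows.

| Exponent attained by some learner | Best exponent guaranteed for linear learning |
|---|---|
| $0<a\le2/3$ | $a$ |
| $2/3\le a\le4/5$ | $(2-a)/(4-3a)$ |
| $4/5\le a<1$ | $2-1/a$ |

The gap disappears if $\mu$ is held fixed, even in infinite dimension. Define the minimax exponent and the upper quantization dimension by
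$$\alpha(\mu)=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n},\qquad \dim\mu=\limsup_{\epsilon\to0}\frac{\log\mathcal N(\epsilon,x)}{\log(1/\epsilon)} .$$

**Theorem 3.3 (Fixed Distribution).** For any $m>0$, if $\mu$ is $m$-learnable up to $\infty$, then $R_n^{\rm code}\lesssim n^{-a}$. Consequently, for every $\mu$, the risks $R_n$ and $R_n^{\rm code}$ have the same exponent. Moreover,
$$\alpha(\mu)\le\frac{2s}{2s+\dim\mu},$$
with equality when $2p\le\dim\mu\le\infty$.

For Lipschitz functions, the comparison holds at each sample size separately.

**Theorem 3.4 (Zero Order).** Let $\mu$ be a distribution on any separable metric space. Take $s=1$, and let $\mathcal F$ consist of the $1$-Lipschitz functions bounded by $1$. Then, with absolute constants,
$$cS_n\le R_n\le R_n^{\rm code}\le C(\log n)^6S_n .$$
The upper bound is attained by the indicators of a partition.

## 4 Constructing the Coding

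Lifted local coding is built from $\mu$ in four steps.

1. Partition the data into concentrated cells, at a fine scale and at each dyadic scale.
2. Represent each point by the conditional distribution of its fine cell. Use the conditional distributions of the heavy dyadic-scale cells as anchors.
3. Couple each distribution optimally with its parent anchor. This turns all the distributions into random vectors on one probability space.
4. At each anchor, keep the leading principal components of the resulting displacements.

The labels enter only through (1). If $\mu$ is the empirical distribution of an unlabeled pool, the theorems apply as stated, with labeled points drawn from the pool and error measured on it. We do not bound the running time, or the number of unlabeled samples needed for a general $\mu$.

## 5 Relationship to Other Methods

One line of work assumes a low dimensional geometry and derives a rate. It includes local coordinate coding [1], whose bounds are for Lipschitz losses, and local polynomial regression on manifolds [2]. Kpotufe [3] proves upper and lower bounds for Lipschitz regression under doubling measures. Theorem 2.2 belongs to this line, and borrows from coding with local tangents [4] and multiscale local principal components [5]. Theorem 2.1 runs in the opposite direction, from a rate to a geometry.

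A second line allows more general distributions. Following Birman and Solomyak [6], Kesseböhmer and Wiegmann [7] determine the upper approximation orders of Sobolev classes for every measure on a cube of fixed dimension. Liu [8] obtains rates for Lipschitz maps under infinite dimensional product measures, and uses separated regions in a lower bound. Yang and Barron [9] express minimax risk through the entropy of the function class, which leaves open both its geometric meaning and whether linear methods attain it. We use their local entropy argument.

A third line compares linear and nonlinear estimation over convex sets. Linear methods are nearly minimax on quadratically convex orthosymmetric sets [10], but not on $\ell_1$ balls [11]. Javanmard and Zhang [12] lose only a logarithm of the number of constraints on a symmetric polytope. This covers Lipschitz functions when error is measured at $n$ fixed points. Neykov [13] treats bodies of type 2. Our random combinations in the proof of Theorem 3.3 use the same principle. Applied to a net of the whole ball, it loses a factor of order $d\log n$, and Theorem 3.2 shows that this loss cannot simply be removed.

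| Work | Inputs | Conclusion |
|---|---|---|
| [1], [2] | manifolds | upper bounds |
| [3] | doubling measures | Lipschitz rates |
| [7] | any measure, fixed $d$ | orders of widths |
| [12] | finitely many fixed points | near optimality at those points |
| This paper | any measure, uniformly in $d$ | optimality of coding and its sharp threshold |

Several tools come from elsewhere. Separation and concentration are Gromov's notions [14]. The splitting argument in Lemma 2.1 is of the kind used in metric Ramsey theory [15]. Regarding a function of a distribution as a function of a random vector is Lions's lifting [16], and transport displacements appear as features in [17]. Lemma 8.3 is inspired by the quotient constructions for transportation cost of Bourgain [18] and of Khot and Naor [19].

## 6 An Example

The separation measure is insensitive to high dimensional noise.

**Proposition 6.1.** Let $\mu$ be a mixture of distributions $\mu_t$. Suppose that every $1$-Lipschitz function has variance at most $\sigma^2$ under each $\mu_t$. Suppose also that, for every $\epsilon\le1$, the family $\{\mu_t\}$ is covered by $A\epsilon^{-m}$ Wasserstein balls of radius $\epsilon$. Then $S_k\le C(k^{-a}+\sigma^2)$.

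Consider a simple texture model. Let $t$ have any distribution on $[0,1]^m$, where $m\ge2$ is an integer. Let $g_1,\dots,g_d$ be $1$-Lipschitz functions with values in $[1/2,1]$, and let $U_i$ be uniform on $[-1,1]$, independent of each other and of $t$. Put
$$x=d^{-1/2}\big(g_1(t)U_1,\dots,g_d(t)U_d\big).$$

The density of $x$ is at most $d^{d/2}$, so a ball of radius $0.1$ has mass at most $2^{-d}$. With fewer than $2^{d-1}$ anchor points, half of the data are at distance more than $0.1$ from every anchor. The localization measure of [1] then stays bounded away from zero. There is also no mean manifold to recover, since $\mathbb E[x\mid t]=0$.

On the other hand, $W(\mu_t,\mu_{t'})\le\|t-t'\|$, and the Poincaré inequality for a box gives $\sigma^2\le1/d$. For $d\ge n^3$, Proposition 6.1 and Theorem 3.1(a) show that lifted local coding has risk $\lesssim n^{-2s/(2s+m)}$.

## 7 Conclusion

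Low dimensional structure is a consequence of the learnability of smooth functions, once anchors are allowed to be distributions. In the resulting geometry, local coding followed by a linear fit matches every learner whenever $m\ge2p$. Below this threshold, nonlinear use of the labels can give a polynomial advantage, even over a full isotropic smoothness class.

Some questions remain. For $p<1$ and $m<2p/s$, we prove that there is a gap but do not determine its exponent. We do not know whether the gap occurs in dimension polynomial in $n$. Theorem 3.1 uses the competing learner's performance at sample sizes beyond $n$, and we have not optimized that range or the logarithmic factors.

## 8 Proofs

Besides the inequalities of Assouad and Fano [20] and of Efron and Stein, we use the following published results.

*Extension* ([21] for $p=1$; [22] in general). Let $E\subset H$. Suppose that $f:E\to\mathbb R$ and $G:E\to H$ satisfy, for $x,x'\in E$,
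$$|f(x')-f(x)-\langle G(x),x'-x\rangle|\le M\|x-x'\|^s,\qquad \|G(x)-G(x')\|\le M\|x-x'\|^p .\tag{2}$$
Then some differentiable $F$ on $H$ has $F=f$ and $\nabla F=G$ on $E$, and $\nabla F$ is $p$-Hölder with constant $CM$. If also $\emptyset\ne E\subset B$ and $|f|,\|G\|\le M$, it follows that $F\in CM\mathcal F$.

*Strassen's theorem* [23, Section 11.6]. Let $\nu,\nu'$ be distributions on $B$ with $\nu(U)\le\nu'(U^\rho)+\eta$ for all closed $U$, where $U^\rho=\{\operatorname{dist}(\cdot,U)\le\rho\}$. Then they have a coupling in which the distance exceeds $\rho$ with probability at most $\eta$.

*Gluing* [24, Lemma 7.6]. Two couplings with a common marginal can be realized on one probability space. By induction, so can couplings attached to the edges of a finite forest of distributions.

*Vector Hoeffding inequality* [25]. If $\xi_1,\dots,\xi_K$ are independent and uniform on $[-1,1]$, and $e_1,\dots,e_K$ lie in a Hilbert unit ball, then $\Pr(\|K^{-1/2}\sum_i\xi_ie_i\|>t)\le2e^{-t^2/2}$.

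### 8.1 Proof of Lemma 2.1

Put $\kappa=2^{-\ell}$ and $\theta=1/\ell$. We show that every set $E_0$ of mass at least $\kappa$ contains an $r$-separated family of concentrated sets carrying at least half of its mass.

Start with the family $\{E_0\}$. If a member $E$ is not concentrated, it has subsets $E_1,E_2$ of mass at least $\kappa$ at distance at least $3\ell^2r$. Their closed $\ell^2r$-neighborhoods in $E$ are disjoint, so we may assume that the first has at most half the mass of $E$. For $0\le t\le\ell^2$, let
$$U_t=\{x\in E:\operatorname{dist}(x,E_1)\le tr\},\qquad \pi_t=\mu_E(U_t)\in[\kappa,1/2].$$
Some integer $t<\ell^2$ has $\pi_{t+1}\le2^\theta\pi_t$, since otherwise $\pi_{\ell^2}>2^\ell\kappa=1$. As $\pi_t\le1/2$, this gives $\pi_{t+1}\le\pi_t^{1-\theta}$.

Replace $E$ by $U_t$ and $E\setminus U_{t+1}$. These are $r$-separated and contain $E_1$ and $E_2$ respectively. The sum of $\mu(E)^{1-\theta}$ over the family does not decrease, because
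$$\pi_t^{1-\theta}+(1-\pi_{t+1})^{1-\theta}\ge\pi_{t+1}+(1-\pi_{t+1})=1 .$$
All members have mass at least $\kappa$, so the process stops. The final family satisfies
$$\sum_E\mu(E)\ge\kappa^\theta\sum_E\mu(E)^{1-\theta}\ge\tfrac12\mu(E_0)^{1-\theta}\ge\tfrac12\mu(E_0).$$

Apply this to $B$, then to the uncovered remainder, and so on. After at most $\ell+1$ rounds, the remainder has mass less than $\kappa$. It is then vacuously concentrated, and forms the last family. ∎

### 8.2 Proof of Lemma 2.2

For (a), we may assume $\mu(E)>2\kappa$. Let $t$ be a median of $f$ on $E$. The set $E\cap\{f\le t\}$ has mass at least $\kappa$, and its distance from $E\cap\{f\ge t+\rho\}$ is at least $\rho$. The latter set therefore has mass less than $\kappa$. The lower tail is symmetric.

For (b), let $\eta=\kappa/\mu(E')$. If $\mu_{E'}(U)>\mu_E(U^\rho)+\eta$, then $E'\cap U$ and $E\setminus U^\rho$ both have mass more than $\kappa$. Their distance is at least $\rho$, a contradiction. Since $B$ has diameter $2$, Strassen's theorem gives $W^2\le\rho^2+4\eta$. ∎

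### 8.3 Proof of Theorem 2.1

**Lemma 8.1.** In any metric space, if $\|\operatorname{dist}(z,\mathcal C_l)\|_{2s}\le\Lambda4^{-l}$ for $0\le l\le L$, then both $\|\operatorname{dist}(z,v_l)\|_{2s}$ and $\|\operatorname{dist}(v_{l+1},v_l)\|_{2s}$ are at most $2\Lambda4^{-l}$.

*Proof.* The choice of $v_l$ gives $\operatorname{dist}(v_{l+1},v_l)\le\operatorname{dist}(z,v_{l+1})+\operatorname{dist}(z,\mathcal C_l)$. Hence $\operatorname{dist}(z,v_l)\le2\operatorname{dist}(z,v_{l+1})+\operatorname{dist}(z,\mathcal C_l)$. Both claims follow by downward induction. ∎

Let $\mathcal P_{n,r}$ be a partition from Lemma 2.1 with $\ell=\lceil9\log_2n\rceil$. Its cells are concentrated with $\rho=3\ell^2r$ and $\kappa\le n^{-9}$. Call a cell *$k$-heavy* if $r^{2s}\mu(E)\ge1/k$. For $k\le n^3$, Lemma 2.1 gives
$$\#\{k\text{-heavy cells}\}\lesssim k^{1-a},\qquad \mu(\text{all other cells})\lesssim r^{-2s}k^{-a}.\tag{3}$$

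Consider two such partitions, each built with $n$ or $2n$, with radii $\rho$ and $\rho'$. There are at most $64n^6$ pairs of cells $E,E'$ that both have mass at least $(2n)^{-3}$. Those of their intersections that have mass below $n^{-7}$ have total mass at most $64/n$. For every other such pair, Lemma 2.2(b), applied twice to $E\cap E'$, gives
$$W(\mu_E,\mu_{E'})\le\rho+\rho'+4/n .\tag{4}$$

**Step 1: replacing points by distributions.** Let $r_n=n^{-a/2}$. Put $\nu_n(x)=\mu_E$, where $E$ is the cell of $\mathcal P_{n,r_n}$ containing $x$. The $n^3$-heavy cells have mass at least $n^{-3}$. By (3), the others have total mass $\lesssim n^{as-3a}\le n^{-a}$. Applying Lemma 2.2(a) on the heavy cells, we get, for all $f\in\mathcal F$,
$$\Big\|f(x)-\int f\,d\nu_n(x)\Big\|_2^2\lesssim r_n^2+\kappa n^3+n^{-a}\lesssim n^{-a}.\tag{5}$$

**Step 2: covering the distributions.** Fix $k\le n$ and put $J=\lceil\log_2n\rceil$. Let $\mathcal C$ consist of $\mu$ and all $\mu_E$, where $E$ is a $k$-heavy cell of $\mathcal P_{n,2^{-j}}$ for some $0\le j\le J$. Then $|\mathcal C|\lesssim k^{1-a}$. Put
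$$\rho_j=3\ell^22^{-j},\qquad \Delta=\big(W(\nu_n(x),\mathcal C)-3\ell^2r_n-4/n\big)_+ .$$
By (4), $\Delta\le\rho_j$ unless one of three events occurs: the fine cell of $x$ is not $n^3$-heavy, its cell in $\mathcal P_{n,2^{-j}}$ is not $k$-heavy, or $x$ lies in the exceptional set of mass $64/n$. Thus $\mu(\Delta>\rho_j)\lesssim2^{2sj}k^{-a}$. Since $\Delta\le\rho_0$,
$$\mathbb E\Delta^{2s}\le\rho_J^{2s}+\sum_{j=1}^J\rho_{j-1}^{2s}\,\mu(\Delta>\rho_j)\lesssim k^{-a}.$$
For $\epsilon$ in the range of (b), take $k=\lceil\epsilon^{-(2s+m)}\rceil\le n$. Since $1/n\le r_n\le\epsilon$, we obtain
$$|\mathcal C|\lesssim\epsilon^{-m},\qquad \|W(\nu_n(x),\mathcal C)\|_{2s}\lesssim\epsilon .\tag{6}$$

**Step 3: lifting.** Let $L$ be the largest integer with $4^{-L}\ge n^{-1/(2s+m)}$. Take $\mathcal C_l$ from (6) with $\epsilon=4^{-l}$, and form the anchor chain of $\nu_n(x)$ in the metric $W$. The chains form a finite forest, in which nodes at different levels are regarded as distinct.

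Glue optimal couplings along its edges. This gives random vectors $X_v$ with law $v$ on one probability space $\Omega$. They lie in the unit ball of $\mathbb H=L^2(\Omega;H)$, and $\|X_v-X_{v'}\|_{\mathbb H}=W(v,v')$ on every edge. Define $\Xi(x)=X_{\nu_n(x)}$. Then
$$\|\Xi(x)-X_{v_l}\|_{\mathbb H}\le\sum_{i=l}^LW(v_{i+1},v_i).$$
By Lemma 8.1, the right side has $L^{2s}$ norm $\lesssim4^{-l}$. Rounding $\epsilon$ up to a power of $1/4$ proves (b).

For $f\in\mathcal F$, define $F(X)=\mathbb E_\Omega f(X)$ and $G(X)=\nabla f(X)\in\mathbb H$ on the finite set $\{X_v\}$. Both are bounded by $1$. Since $s\le2$ and $p\le1$, Jensen's inequality gives
$$\mathbb E_\Omega\|X-X'\|^s\le\|X-X'\|_{\mathbb H}^s,\qquad \big(\mathbb E_\Omega\|X-X'\|^{2p}\big)^{1/2}\le\|X-X'\|_{\mathbb H}^p .$$
Hence (2) holds with $M=1$, and $F$ extends to a member of $C\mathcal F(\mathbb H)$. As $F(\Xi(x))=\int f\,d\nu_n(x)$, inequality (5) proves (a).

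**Step 4: the identity map.** Suppose that the hypothesis holds for all $k$. By (3) and (4), $W(\nu_n(x),\nu_{2n}(x))\lesssim n^{-a/2}$ outside a set of mass $\lesssim n^{-a}$. Therefore
$$\|W(\nu_n(x),\nu_{2n}(x))\|_{2s}\lesssim n^{-a/(2s)}=n^{-1/(2s+m)}.$$
Let $\bar\nu$ denote the mean of $\nu$, so that $\|\bar\nu-\bar\nu'\|\le W(\nu,\nu')$. Summing over $n,2n,4n,\dots$ shows that $\bar\nu_{2^in}(x)$ converges in $L^{2s}(\mu;H)$, to a limit at distance $\lesssim n^{-1/(2s+m)}$ from $\bar\nu_n(x)$.

Apply (5) to the coordinate functions of an orthonormal basis of $H$. It shows that the limit is $x$. The means of the anchors in (6) therefore give (b) for the identity map, for which (a) is trivial. ∎

### 8.4 Proof of Theorem 2.2

Choose anchor sets $\mathcal C_l$ of size at most $K_l=\Lambda4^{ml}$ as in the hypothesis. For $F\in\mathcal F$, put $g_0=\nabla F(v_0)$ and $g_l=\nabla F(v_l)-\nabla F(v_{l-1})$. Taylor's formula and Lemma 8.1 give
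$$\Big\|F(z)-F(v_L)-\sum_{l=0}^L\langle g_l,z-v_L\rangle\Big\|_2\le(2\Lambda4^{-L})^s .$$
The indicators $1\{v_L=v\}$ represent $F(v_L)$ exactly.

Fix $l$. The vector $g_l$ depends only on $v=v_l$. Its norm is at most $\lambda_v$, where $\lambda_v=\|v-\operatorname{parent}(v)\|^p$ for $l\ge1$ and $\lambda_v=1$ for $l=0$. Define
$$\Sigma_v=\mathbb E\big[1\{v_l=v\}\,(z-v_L)\otimes(z-v_L)\big],\qquad \tau_l=\sum_{v\in\mathcal C_l}\lambda_v^2\operatorname{tr}\Sigma_v .$$
Hölder's inequality with exponents $s/p$ and $s$ gives $\tau_l\le(8\Lambda4^{-l})^{2p}(2\Lambda4^{-L})^2$.

Include the coordinate $1\{v_l=v\}\langle e,z-v_L\rangle$ for each vector $e$ in an orthonormal eigenbasis of $\lambda_v^2\Sigma_v$ whose eigenvalue exceeds $\tau_l/K_L$. This adds at most $K_L$ coordinates at level $l$, and they do not depend on $F$.

The component of $g_l$ orthogonal to the chosen eigenvectors causes squared error at most $\tau_l/K_L$ for each $v$. The $L^2$ error at level $l$ is thus at most
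$$\sqrt{K_l\tau_l/K_L}\le16\Lambda^s\,4^{\,m(l-L)/2-pl-L}.$$
The exponent is affine in $l$. It equals $-(1+m/2)L$ at $l=0$ and $-sL$ at $l=L$. Summing over $l$ proves the theorem. ∎

### 8.5 Proof of Lemma 3.1

Let the sets $E_j$ be $r$-separated and of positive mass. Prescribe the value $r^s$ on $E_j$, the value $0$ on $\{\operatorname{dist}(\cdot,E_j)\ge r/2\}$, and zero gradient on both sets. Then (2) holds with $M=4$. Let $\psi_j$ be an extension.

The functions $\psi_j$ and their gradients are bounded by $C$, and vanish outside pairwise disjoint open sets. Any two points meet at most two of these sets. Hence $\sum_j\beta_j\psi_j\in\mathcal F$ whenever all $|\beta_j|\le c$.

Take $\beta_j=\pm\min\{c,(k\|\psi_j\|_2^2)^{-1/2}\}$. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $2$. Assouad's lemma gives
$$R_k\ge c\sum_j\min\{\|\psi_j\|_2^2,1/k\},$$
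and $\|\psi_j\|_2^2\ge r^{2s}\mu(E_j)$. ∎

### 8.6 Proof of Theorem 3.1

For (a), apply Lemma 3.1 and Theorem 2.1. Then apply Theorem 2.2 to $\Xi(x)$, with the largest $L$ such that $4^{-L}\ge n^{-1/(2s+m)}$. Since $2+m\ge2s$, both $Q(\gamma\circ\Xi)$ and $K/n$ are $\lesssim n^{-a}$.

For (b), apply Theorem 2.1 with $n^2$ in place of $n$, and take the largest $L$ with $4^{-L}\ge n^{-1/(2+2m)}$. This scale is in the permitted range because $2s+m\le4+4m$. The lifting error is $\lesssim n^{-2a}\le1/n$, as $a>1/2$. Theorem 2.2 now gives $R_n^{\rm code}\lesssim n^{-(2+m)/(2+2m)}$.

The other term in $b_1$ comes from a coding that need not be local. For $f_1,\dots,f_K\in\mathcal F$ and $\xi\in[-1,1]^K$, write $g_\xi=K^{-1/2}\sum_i\xi_if_i$.

**Lemma 8.2.** Suppose that $R_k\le Ak^{-a}$, and put $\delta=3\sqrt A\,k^{-a/2}$. There is a positive integer $K\le Ck^{1-a}\log(2k)$ with the following property. Suppose that, for all $f_1,\dots,f_K\in\mathcal F$, the function $g_\xi$ is within $M\delta$ of $M\mathcal F$ in $L^2(\mu)$ for a set of $\xi$ filling at least half of the cube. Then some coding of length $K$ has $Q\le CM^2\delta^2$.

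*Proof.* Functions in an $L^2(\mu)$ ball of radius $2\delta$ give samples with pairwise divergences at most $8k\delta^2$. Since $R_k<\delta^2/8$, Fano's inequality shows that a $\delta$-separated subset of $\mathcal F$ in such a ball has at most $\exp(16k\delta^2+2)$ elements.

As $\mathcal F$ is convex, we may shrink toward the center. The same bound therefore holds for $t$-separated subsets of balls of radius $2t$ centered in $\mathcal F$, for every $t\ge\delta$. Halving the radius repeatedly, we cover $\mathcal F$ by at most $e^K$ balls of radius $\delta$, with $K$ as stated.

Suppose that every coding of length $K$ has $Q>\eta^2$. Choose $f_1,\dots,f_K\in\mathcal F$ successively, each at distance at least $\eta$ from the span of its predecessors. In their span, the good functions $g_\xi$ fill volume at least $\frac12(2\eta/\sqrt K)^K$. They are covered by $e^K$ balls of radius $2M\delta$, each meeting the span in volume at most $(2M\delta\sqrt{2\pi e/K})^K$. Hence $\eta\le CM\delta$. ∎

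The condition of the lemma always holds with $M=\sqrt K$. Take $k=\lceil n^{1/a}\rceil\le n^2$. Then $Q+2K/n\lesssim n^{1/a-2}$, and $2-1/a=(2s-m)/(2s)$. This completes (b). ∎

### 8.7 Proof of Theorem 3.2

We write $|\cdot|_q$ for the $\ell_q$ norm of a finite vector. The first step finds an $\ell_1$ ball as a projection of the smoothness class.

**Lemma 8.3.** For each integer $D\ge1$, there are a compactly supported random unit vector $Z$ in a separable Hilbert space, and functions $h_1,\dots,h_D$ on that space, with the following properties.

(a) Each $\nabla h_i$ is $C$-Lipschitz, $h_i(0)=0$, and $\nabla h_i(0)=0$.

(b) $|h_i(Z)|\le\sqrt2$ and $\mathbb E\,h_i(Z)h_j(Z)=\delta_{ij}$.

(c) If $\nabla\phi$ is bounded by $1$ and $1$-Lipschitz on the unit ball, then $\sum_i|\mathbb E\,\phi(Z)h_i(Z)|\le6$.

*Proof.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $I=\{\pm1\}^D\times\{1,\dots,D\}$. Let $w$ be uniform on $\mathbb T^I$, and let $\operatorname{len}(w)$ be the sum of the circular distances of its coordinates from $0$.

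Mapping a point of $\mathbb T$ to the indicator of the half circle centered there shows that $\operatorname{len}(w-w')$ is a squared Hilbert distance. Since the Gaussian kernel is positive definite, there is a continuous map $Z$ with
$$\langle Z(w),Z(w')\rangle=e^{-\operatorname{len}(w-w')}.$$
The map $t(w)=\sum_{(\sigma,j)\in I}w_{\sigma,j}\,\sigma$ is a homomorphism onto $\mathbb T^D$, so $t$ is uniform. Set $h_i(Z(w))=\sqrt2\cos t_i(w)$ and $h_i(0)=0$. This gives (b). Also,
$$|\cos t_i(w)-\cos t_i(w')|\le\min\{\operatorname{len}(w-w'),2\}\le2\|Z(w)-Z(w')\|^2 .$$
The extension theorem with $p=1$ and zero gradients now gives (a).

For (c), let $\Phi(t)$ be the Haar average of $\phi(Z(w))$ over the fiber above $t$. Let $y\in\mathbb R^D$ have $|y|_\infty=\eta\le\pi$. Write $y=\sum_\sigma\lambda_\sigma\sigma$ with $\lambda_\sigma\ge0$ and $\sum_\sigma\lambda_\sigma=\eta$.

Let $\lambda^j\in\mathbb T^I$ have entries $\lambda_\sigma$ at the positions $(\sigma,j)$ and zeros elsewhere, so that $t(\lambda^j)=y$. The increments $\Delta_j=Z(w+\lambda^j)-Z(w)$ satisfy
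$$\|\Delta_j\|^2\le2\eta,\qquad \langle\Delta_j,\Delta_{j'}\rangle=(1-e^{-\eta})^2\le\eta^2\quad(j\ne j').$$
Their average has norm at most $\sqrt{\eta^2+2\eta/D}\le\eta+1/D$. Average Taylor's formula for $\phi$ over $j$ and over the fiber. This gives
$$|\Phi(t+y)-\Phi(t)|\le3|y|_\infty+1/D .$$

Hence $\Psi(t)=\inf_y[\Phi(t+y)+3|y|_\infty]$ is within $1/D$ of $\Phi$. It is $3$-Lipschitz for $|\cdot|_\infty$, so $|\nabla\Psi|_1\le3$ almost everywhere. Integration by parts yields
$$\sum_i|\mathbb E\,\Phi\cos t_i|\le1+\sum_i|\mathbb E\,\partial_i\Psi\sin t_i|\le4 ,$$
and $4\sqrt2\le6$. ∎

**Parameters.** Put $\omega=s/m$ and $\beta=\max\{1/m+1/2,\ \omega-p/2\}$. Then $a=2\omega/(2\omega+1)$ and $b_p=2\beta/(2\beta+1)$. Since $m<2p$, we have $1\le s/(2p)<\beta<\omega$.

Choose $D\ge3$ within a constant factor of $n^{1/(2\beta+1)}$, with $D+1$ a power of two. For a small constant $c_1\le1/3$, let $\epsilon=c_1D^{-\beta}/\sqrt{\log D}$ and $r=\epsilon\sqrt D$. Then
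$$\epsilon D\le c_1,\qquad r^s\le c_1^p\,\epsilon,\qquad r^s\le D^{-\omega},\qquad \epsilon\sqrt{\log D}\le D^{p/2-\omega}.\tag{7}$$

**The distribution.** Let $(1,u_1,\dots,u_D)$ be a uniformly random row of a Sylvester–Hadamard matrix. With $u_0=1$, the signs $u_0,\dots,u_D$ form an orthonormal basis for the functions of $u=(u_1,\dots,u_D)$.

Fix an integer $T\ge N^{1/p}$ and put $q=1/(3\sqrt T)$. For $j\le T$, let $Z_j$ be copies of $Z$ and let $\tau_j$ be uniform on $[0,1]$. All these variables and $u$ are independent. Define the block vectors
$$x^0=q(\tau_jZ_j)_{j\le T},\qquad V_i=q\big(h_i(Z_j)Z_j\big)_{j\le T},$$
$$x=\Big(x^0+\epsilon\sum_{i=1}^Du_iV_i\Big)\oplus\frac{r^su}{\sqrt D}.$$
By (7), each of the first $T$ blocks has norm at most $2q$, and $\|x\|\le1$. The last summand makes $u$ a function of $x$. We regard $x^0$ and $V_i$ as having last summand zero.

The $V_i$ are orthogonal in $L^2$, with norm $1/3$. Put $\theta_i(f)=\mathbb E\langle\nabla f(x^0),V_i\rangle$. Bessel's inequality gives $|\theta(f)|_2\le\sup_B\|\nabla f\|$. For $f\in\mathcal F$, Taylor's formula gives
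$$\mathbb E[f(x)\mid u]=\mathbb Ef(x^0)+\epsilon\langle\theta(f),u\rangle+e_f(u),\qquad |e_f|\le2r^s .\tag{8}$$
Resampling block $j$ changes $f(x)$ by at most $4q\|\nabla_jf(x)\|+(4q)^s$. By the Efron–Stein inequality,
$$\operatorname{Var}(f(x)\mid u)\le16q^2+T(4q)^{2s}\le C/N .\tag{9}$$

**The coefficients are nearly sparse.** Suppose first that $\nabla f$ is bounded by $1$ and $1$-Lipschitz on $B$. Let $f_j(y)$ be the expectation of $f(x^0)$ with block $j$ replaced by $y$. Integrating over each $\tau_j$ gives
$$\theta_i(f)=\sum_j\mathbb E\big[h_i(Z_j)\,\partial_{\tau_j}f(x^0)\big]=\mathbb E\,h_i(Z)\phi(Z),\qquad \phi(z)=\sum_j\big(f_j(qz)-f_j(0)\big).\tag{10}$$
On the unit ball, $\nabla\phi$ has Lipschitz constant at most $q^2T=1/9$, and
$$\|\nabla\phi\|\le q\sum_j\big(\mathbb E\|\nabla_jf(x^0)\|+2q\big)\le q\sqrt T+2q^2T\le1 .$$
Lemma 8.3(c) therefore gives $|\theta(f)|_1\le6$.

Now let $f\in\mathcal F$ and $0<\delta\le1$. On a maximal $\delta$-separated subset of $B$, the pair $(f,\nabla f)$ satisfies the $p=1$ case of (2) with $M=\delta^{p-1}$. Its extension $\tilde f$ has a $C\delta^{p-1}$-Lipschitz gradient, and $\|\nabla f-\nabla\tilde f\|\le C\delta^p$ on $B$. Consequently,
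$$|\theta(\tilde f)|_1\le C\delta^{p-1},\qquad |\theta(f)-\theta(\tilde f)|_2\le C\delta^p .\tag{11}$$

**A nonlinear learner.** Let $k\le N$ and $w_i=\mathbb E[f(x)u_i]$. By (9), it suffices to estimate $w_0,\dots,w_D$ with total squared error at most $Ck^{-a}$. The empirical means $\hat w_i$ of $yu_i$ are unbiased and sub-Gaussian with variance parameter $C/k$. If $D\le k^{1/(2\omega+1)}$, they already have total error at most $CD/k\le Ck^{-a}$.

Otherwise, (7) gives $r^{2s}\le k^{-a}$. Estimate $w_0$ by $\hat w_0$. Write $w=(w_1,\dots,w_D)$ and $\eta=\sqrt{(\log D)/k}$. By (8), $|w-\epsilon\theta(f)|_2\le2r^s$.

If $\eta\ge\epsilon$, estimate $w$ by zero, with error at most $C(\epsilon^2+r^{2s})$. If $\eta<\epsilon$, put $\delta=(\eta/\epsilon)^{1/s}$. Let $\tilde w$ be the Euclidean projection of $\hat w$ onto the $\ell_1$ ball of radius $\varrho=C\epsilon\delta^{p-1}$. By (11), this ball contains $w'=\epsilon\theta(\tilde f)$. Expanding $|\tilde w-\hat w|_2^2\le|w'-\hat w|_2^2$ gives
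$$\mathbb E|\tilde w-w|_2^2\le|w'-w|_2^2+4\varrho\,\mathbb E|\hat w-w|_\infty\le C\big(r^{2s}+\epsilon^2\delta^{2p}+\epsilon\delta^{p-1}\eta\big).$$
In both cases, the error is at most $C\big(r^{2s}+(\epsilon\eta^p)^{2/s}\big)$. Finally, (7) and $D>k^{1/(2\omega+1)}$ give
$$\epsilon\eta^p\le D^{p/2-\omega}k^{-p/2}\le k^{-as/2}.$$
Thus $R_k\le Ck^{-a}$ for all $k\le N$, with $C$ independent of $A$.

**Linear learners.** Let $f^{(i)}(x)=c_2q^2\sum_{j\le T}h_i(x^{[j]}/q)$, where $x^{[j]}$ is block $j$ of $x$. By Lemma 8.3(a), $\pm f^{(i)}\in\mathcal F$ for a small absolute constant $c_2$. By (10), $\theta(f^{(i)})$ is $c_3=c_2/9$ times the $i$th standard basis vector.

By (8), the $D\times D$ matrix $M_{ij}=\mathbb E[f^{(i)}(x)u_j]$ differs from $c_3\epsilon I$ by a matrix of squared Frobenius norm at most $4Dr^{2s}$. Choose $c_1$ so that $c_1^p\le c_3/8$. By (7), at most $D/4$ singular values of the difference then exceed $c_3\epsilon/2$. So at least $D/2$ singular values of $M$ are at least $c_3\epsilon/2$.

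Let $\mathbf f=(f^{(i)})_{i\le D}$ and $\Sigma=\mathbb E\,\mathbf f\mathbf f^\top$. Bessel's inequality gives $\Sigma\succeq MM^\top$. Hence at least $D/2$ eigenvalues of $\Sigma$ are at least $c\epsilon^2$.

The risk of a linear learner at $\xi^\top\mathbf f$ is a constant plus a quadratic form in $\xi$. Its average over the functions $\pm f^{(i)}$ therefore equals its average over $\xi\sim N(0,I/D)$, and this is at least the Bayes risk for that prior. By convexity of matrix inversion,
$$R_n^{\rm lin}\ge\mathbb E\operatorname{tr}\Big[\Sigma\Big(DI+\sum_{i\le n}\mathbf f(x_i)\mathbf f(x_i)^\top\Big)^{-1}\Big]\ge\operatorname{tr}\big[\Sigma(DI+n\Sigma)^{-1}\big].$$
The right side is at least $c\min\{\epsilon^2,D/n\}\ge c\,n^{-b_p}/\log n$.

**Finite dimension.** The support of $x$ is compact. Replace $x$ by $Px$, where $P$ is an orthogonal projection of finite rank that keeps the last summand and moves the support arbitrarily little. The nonlinear learner uses only $u$ and the labels, and $f\circ P\in\mathcal F$, so its bound is unchanged. The matrix $\Sigma$ changes arbitrarily little, so the lower bound persists. ∎

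### 8.8 Proof of Theorem 3.3

Apply the last assertion of Theorem 2.1 with a sufficiently large power of $n$ in place of $n$. It gives $\mathcal C\subset B$ with $|\mathcal C|\le n^C$ and $\|\operatorname{dist}(x,\mathcal C)\|_2\le1/n$.

We check the condition of Lemma 8.2 with $k=n$. Consider the values and gradients of $g_\xi$ on $\mathcal C$. For each pair of points of $\mathcal C$, consider also the two differences in (2), divided by the corresponding powers of the distance. Each of these quantities has the form $K^{-1/2}\sum_i\xi_ie_i$ with $\|e_i\|\le1$. By the vector Hoeffding inequality, all of them have norm at most $C\sqrt{\log n}$ on at least half of the cube.

For such $\xi$, the extension theorem gives $\tilde g\in C\sqrt{\log n}\,\mathcal F$ that agrees with $g_\xi$ on $\mathcal C$. Since $g_\xi$ is $\sqrt K$-Lipschitz,
$$\|g_\xi-\tilde g\|_2\le\big(\sqrt K+C\sqrt{\log n}\big)/n\lesssim\delta .$$
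The lemma thus applies with $M\lesssim1$, and gives $R_n^{\rm code}\lesssim n^{-a}$.

For the remaining claims, note that $0\le\alpha(\mu)\le1$, since $c/n\le cS_n\le R_n\le1$. Every $a\in(0,\alpha(\mu))$ corresponds to some $m>0$ for which $\mu$ is $m$-learnable up to $\infty$, with some constant $A$. Hence $R_n^{\rm code}$ has exponent at least $a$, and Theorem 2.1(b) for the identity map gives $\dim\mu\le m$. Letting $a\uparrow\alpha(\mu)$ proves the equality of exponents and the upper bound on $\alpha(\mu)$. Both are trivial if $\alpha(\mu)=0$.

Conversely, let $m>\dim\mu\ge2p$. Then Theorem 2.2 applies to $x$ for every $L$, with a fixed $\Lambda$. Choosing $L$ as in the proof of Theorem 3.1(a) gives $\alpha(\mu)\ge2s/(2s+m)$. Now let $m\downarrow\dim\mu$. ∎

### 8.9 Proof of Theorem 3.4

The lower bound follows as in Lemma 3.1, with $\psi_j=(r-2\operatorname{dist}(\cdot,E_j))_+$.

Lemmas 2.1 and 2.2(a) use only the metric. Apply them with $\ell=\lceil\log_2n\rceil$ at the scales $r=2^{-j}$, for $0\le j\le\ell$. Call a cell heavy if $r^2\mu(E)\ge1/n$. There are $K\le C\ell^2nS_n$ heavy cells in all, and none at level $\ell$. At level $j$, the other cells have total mass at most $(\ell+2)4^jS_n$.

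Assign each point to the heavy cell of largest level that contains it, and predict the constant that Lemma 2.2(a) gives for that cell. Predict zero at unassigned points, which have mass at most $(\ell+2)S_n$. The resulting partition does not depend on $f$.

A point assigned at level $j$ is in no heavy cell at level $j+1$. Outside the exceptional sets of Lemma 2.2(a), such points contribute squared error at most
$$(3\ell^22^{-j})^2(\ell+2)4^{j+1}S_n\le C\ell^5S_n .$$
The exceptional sets contribute at most $8K/n$ in all. Summing over $j$ and using $S_n\ge1/n$, we get $Q+2(K+1)/n\le C\ell^6S_n$. ∎

### 8.10 Proof of Proposition 6.1

Let the sets $E_j$ be $r$-separated, and put $\psi_j=(r/2-\operatorname{dist}(\cdot,E_j))_+$. At most one $\psi_j$ is nonzero at any point, so every signed sum of them is $2$-Lipschitz. Averaging over the signs gives $\sum_j\operatorname{Var}_{\mu_t}\psi_j\le4\sigma^2$.

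Consider first the indices with $\int\psi_j\,d\mu_t<r/4$ for all $t$. They satisfy $\operatorname{Var}_{\mu_t}\psi_j\ge\mu_t(E_j)r^2/16$. Their sets have total mass at most $64\sigma^2/r^2$, and contribute at most $64\sigma^2$ to $S_k$.

Now cover $\{\mu_t\}$ by balls of radius $r/8$. Every remaining index has $\int\psi_j\,d\nu\ge r/8$ for some center $\nu$. Since $\sum_j\psi_j\le r/2$, each center accounts for at most four indices. The remaining indices therefore contribute at most $\min\{r^{2s},Cr^{-m}/k\}\le Ck^{-a}$. ∎
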